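# A POLYNOMIAL-TIME ALGORITHM WITH NEARLY LINEAR MEMORY FOR MONOTONE POLYNOMIAL VARIATIONAL INEQUALITIES OF FIXED DEGREE, AND ITS APPLICATION TO NETWORK EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized algorithm for variational inequalities over a polytope of $R^n$ with a known interior point, when the mapping is a monotone polynomial of fixed degree. For data and accuracy of $L$ bits, it runs in polynomial time and uses $O(nL\log n)$ bits of memory, which is room for $O(\log n)$ vectors. Symmetry, strong monotonicity and self-concordance are not assumed, and no condition number enters the bounds. The main tool is a structure theorem: the local geometry of such a mapping is described, within a factor $O(\sqrt{n\log n})$, by its Jacobians at $O(\log n)$ points. We apply the result to convex polynomial constraints and to multicommodity equilibrium with asymmetric monotone polynomial costs.

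Key words: variational inequalities, polynomial mappings, memory, networks.

## RÉSUMÉ

Nous donnons un algorithme probabiliste pour les inéquations variationnelles définies par une application polynomiale monotone de degré fixé, sur un polytope de $R^n$ dont on connaît un point intérieur. Pour des données et une précision de $L$ bits, il demande un temps polynomial et $O(nL\log n)$ bits de mémoire. Nous l'appliquons à l'équilibre dans les réseaux à coûts polynomiaux monotones asymétriques.

Mots clés : inéquations variationnelles, applications polynomiales, mémoire, réseaux.

## 1. The problem and the main result.

Consider a polytope
$$\Phi=\{x\in R^n:\ \langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},\qquad n\ge 2,$$
and a mapping $F$ that is monotone on $\Phi$. The variational inequality $VIP(\Phi,F)$ asks for a point of $\Phi$ at which the gap function
$$g(x)=\max_{y\in\Phi}\ \langle F(x),x-y\rangle \tag{1}$$
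vanishes.

Marcotte [12] solves network problems of this kind by a primal-dual form of Khobotov's method [7]. That algorithm uses only values of $F$ and stores a few vectors. However, the linear rate proved in [12] depends on a strong monotonicity constant, which the quartic delay functions used in its tests do not have. The experiments are also sensitive to scaling. We ask whether one can keep the small memory and remove the dependence on conditioning.

Two families of methods avoid condition numbers.

- Ellipsoid and cutting plane methods [11], [15] apply to general monotone mappings, but they store of the order of $n^2$ numbers. The polynomial-time algorithm for convex polynomial programming in [17] is of this type.
- Interior point methods can recompute their matrix from the current iterate. For linear programs this leads to nearly linear memory [10]. For nonlinear $F$, their analysis needs a compatibility condition between $F$ and the barrier [16, Chapter 7]. The condition already fails for $F(x)=x^3$ on $[-1,1]$.

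Woodworth and Srebro [19] raised the memory question for general convex minimization. The recursive cutting plane method [2] divides the quadratic memory by $p$, but its bound on the number of oracle calls is exponential in $p$. Lower bounds show that saving memory has a price, both for minimization [13], [14] and for feasibility problems [1], [20]. We know of no published method with memory $n^{2-c}\,\mathrm{poly}(L)$, $c>0$, and time polynomial in $n$ and the number $L$ of bits of accuracy. This is so even for minimizing a general convex quartic over a box.

We measure memory in bits. The constraints are read-only input. The mapping $F$ is available only through exact evaluations at dyadic points, which need not lie in $\Phi$.

**Theorem 1.** *Fix $q\ge1$. Let $F$ be a polynomial mapping of degree at most $q$ that is monotone on $\Phi$. Assume that:*

1. *the $a_i$, the $b_i$ and the coefficients of $F$ are integral;*
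2. *these integers, the numbers $m$ and $n$, and the coordinates of all points of $\Phi$ are at most $2^L$ in absolute value;*
3. *a point $x^0\in 2^{-L}Z^n$ satisfying every constraint strictly is given.*

*Then a randomized algorithm finds, with probability at least $1-2^{-L}$, a point $x\in\Phi$ with $g(x)\le 2^{-L}$. It uses at most $C_q\,nL\log n$ bits of working memory, and at most $C_q(mnL)^{c_0}$ bit operations and evaluations of $F$. The constant $C_q$ depends only on $q$, and $c_0$ is an absolute constant.*

A single vector with $L$-bit entries already occupies $nL$ bits. If $F=\nabla f$, then $f(x)-\min_\Phi f\le g(x)$, so the theorem covers the minimization of polynomials of fixed degree that are convex on $\Phi$.

The algorithm never stores a matrix. It stores $O(\log n)$ points, and recomputes the entries of a preconditioner from the Jacobians at those points whenever they are needed. Section 2 shows that so few points suffice, and Section 3 builds the algorithm on this fact. Both sections use exact arithmetic. Rounding and linear systems are treated in the appendix.

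From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $q$. They may change from line to line. For a positive definite matrix $M$ we write $|w|_M=\langle Mw,w\rangle^{1/2}$.

## 2. Describing the local geometry by a few Jacobians.

Let $G$ be a polynomial mapping of degree at most $q$, and let $S(x)$ be the symmetric part of its Jacobian $G'(x)$. Let $H$ be positive definite and put $E=\{w:|w|_H\le1\}$. We call the pair $(G,H)$ *normalized* if
$$G(0)=0,\qquad G'(0)\ \text{is symmetric},\qquad S(x)\succeq H\quad\forall x\in E.$$
Fix such a pair, and let $G_j$ be the homogeneous part of degree $j$ of $G$. Define
$$\varphi(w)=\langle G(w)-G(-w),w\rangle,\qquad K=\{w\in E:\varphi(w)\le1\}.$$
Since $S\succeq H$ on $E$, we have
$$\varphi(w)\ge2|w|_H^2,\qquad \varphi(sw)\le s\,\varphi(w)\qquad (w\in E,\ 0\le s\le1). \tag{2}$$
Thus $K$ is a compact, symmetric, star-shaped neighbourhood of $0$. Throughout, $\|\cdot\|$ is the norm whose unit ball is the convex hull of $K$, and $\|\cdot\|_*$ is the dual norm. Our aim is to approximate $\|\cdot\|$ by a Euclidean norm that has a short description.

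The first lemma is what makes all later constants independent of $n$. A reduction to two variables is used in a similar way for convex forms by El Khadir [4].

**Lemma 1.** *For $x,w\in E$ and $1\le j\le q$,*
$$|\langle G_j(x),w\rangle|\le C\,(\varphi(x)+\varphi(w)).$$

**Proof.** Consider the polynomial mappings $f=(f_1,f_2)$ of the plane, of degree at most $q$, that are monotone on the square $|s|+|t|\le1$ and have $f(0)=0$ and $f'(0)$ symmetric. They form a closed cone in a finite-dimensional space. The linear functional
$$\chi(f)=f_1(1,0)-f_1(-1,0)+f_2(0,1)-f_2(0,-1)$$
is nonnegative on this cone. We claim that it vanishes there only at $f=0$.

Suppose that $\chi(f)=0$. The nondecreasing functions $f_1(s,0)$ and $f_2(0,t)$ are then zero. Write $f_2(s,0)=s\,u(s)$ and $f_1(0,t)=t\,v(t)$. Monotonicity between $(s,0)$ and $(0,t)$ gives
$$st\,(u(s)+v(t))\le0\qquad(|s|,|t|\le1).$$
Letting $t$ tend to $0$ from both sides yields $u(s)=-v(0)$. Likewise $v(t)=-u(0)$. Symmetry of $f'(0)$ means $u(0)=v(0)$, so $u=v=0$.

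Hence $f$ vanishes at the four vertices of the square. For an interior point $y$, the inequality $\langle f(y),y-y'\rangle\ge0$ then holds for each vertex $y'$, and therefore for every $y'$ in the square. This forces $f(y)=0$, which proves the claim.

By compactness, every coefficient of a member $f$ of the cone is at most $C\chi(f)$ in absolute value. Apply this to
$$f(s,t)=\big(\langle G(sx+tw),x\rangle,\ \langle G(sx+tw),w\rangle\big).$$
Here $\chi(f)=\varphi(x)+\varphi(w)$, and the coefficient of $s^j$ in $f_2$ is $\langle G_j(x),w\rangle$. □

We shall use the elementary bound
$$\max_{[-1,1]}|f|\le Cs^{-q}\max_{[0,s]}|f|\qquad(0<s\le1) \tag{3}$$
for polynomials $f$ in one variable of degree at most $q$.

**Lemma 2.** *There is $\delta\in(0,1/4]$, depending only on $q$, with the following properties.*

*(a) $2|w|_H^2\le\|w\|^2$ for all $w$, and $\|w\|\le\delta$ implies $w\in K$.*

*(b) $|\langle G'(x)v,w\rangle|\le C(1+\|x\|)^{q-1}\|v\|\,\|w\|$ for all $x,v,w\in R^n$.*

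*(c) If $\|y\|,\|y'\|\le\delta$, then $\langle G(y)-G(y'),y-y'\rangle\ge c\|y-y'\|^{q+1}$.*

*(d) If $y\in E$, $\|y'\|\le\delta/2$ and $0<\rho\le\delta/2$, then*
$$\|y-y'\|\le\rho+C\rho^{-q}\langle G(y)-G(y'),y-y'\rangle .$$

*(e) If $w\in E$, then $\|w\|+\|G(w)\|_*\le C(1+\langle G(w),w\rangle)$.*

**Proof.** By (2), $K\subset E/\sqrt2$, and every ray from $0$ contains a point $u\in K$ with $\varphi(u)=1$. For such a point, Lemma 1 gives $\|G_j(u)\|_*\le C$. Hence $1=\varphi(u)\le C\|u\|$, so that $c\le\|u\|\le1$. This proves (a).

By homogeneity, $\|G_j(w)\|_*\le C\|w\|^j$ for all $w$. The polarization formula then bounds the symmetric $j$-linear mapping associated with $G_j$, and (b) follows.

For (c), assume $y\ne y'$. Put $x=(y+y')/2$ and write $(y-y')/2=s_0u$, with $u$ as above. Then $\|y-y'\|/2\le s_0\le1$. The points $x\pm u$ lie in $E$, so the polynomial
$$f(s)=\langle G(x+su)-G(x-su),u\rangle$$
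is nondecreasing on $[0,1]$, with $f(0)=0$. By (b), $f(1)\ge\varphi(u)-C\delta\ge1/2$ once $\delta$ is small enough. Inequality (3) gives $f(s_0)\ge cs_0^q$. The left side of (c) equals $2s_0f(s_0)$, so (c) holds.

For (d), we may assume $\|y-y'\|>\rho$. Let $y''$ be the point of the segment $[y',y]$ at distance $\rho$ from $y'$. Monotonicity and (c) give
$$\langle G(y)-G(y'),y-y'\rangle\ge\langle G(y'')-G(y'),y-y'\rangle\ge c\rho^q\|y-y'\|.$$

For (e), we have $\|w\|\le1+\varphi(w)$ by (2), and $\|G(w)\|_*\le C(1+\varphi(w))$ by Lemma 1. Finally, (3) applied to the nondecreasing polynomial $s\mapsto\langle G(sw),w\rangle$ gives $\varphi(w)\le C\langle G(w),w\rangle$. □

For a positive semidefinite matrix $\Gamma$, put
$$\ell(\Gamma)=\big(\mathbb E\|X\|^2\big)^{1/2},$$
where $X$ is a centered Gaussian vector with covariance $\Gamma$. We need three standard facts.

- By Jensen's inequality, $\ell$ is nondecreasing in the semidefinite order.
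- For $p\ge2$ we have $\ell(\Gamma)^p\le\mathbb E\|X\|^p\le C_p\,\ell(\Gamma)^p$, where $C_p$ depends only on $p$ [8, Chapter 3].
- For positive definite $M$ we have $ww^t\preceq|w|_M^2M^{-1}$, and therefore
$$\|w\|\le\ell(M^{-1})\,|w|_M. \tag{4}$$

Part (i) of the next lemma adapts to monotone mappings the classical link between uniform convexity and cotype [5].

**Lemma 3.** *(i) For positive semidefinite matrices $\Gamma_1,\dots,\Gamma_r$,*
$$\min_j\ell(\Gamma_j)\le C\,r^{-1/(q(q+1))}\,\ell(\Gamma_1+\dots+\Gamma_r).$$

*(ii) There are $t_0,\gamma\in(0,1]$, depending only on $q$, with the following property. If $X$ is centered Gaussian with covariance $\Gamma$ and $t_0/20\le\ell(\Gamma)\le t_0$, then with probability at least $c$,*
$$\|X\|\le\delta/2\qquad\text{and}\qquad \operatorname{tr}(\Gamma S(X))\ge3\gamma .$$

**Proof.** For all $y,y'\in R^n$ we have
$$\langle G(y)-G(y'),y-y'\rangle\ge c\|y-y'\|^{q+1}-C\big(\|y\|^{q+2}+\|y'\|^{q+2}\big). \tag{5}$$
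If both points have norm at most $\delta$, this follows from Lemma 2(c). Otherwise the last term dominates the other two, by Lemma 2(b).

(i) By homogeneity we may assume that $\ell(\sum_j\Gamma_j)=t$, where $t=r^{-1/q}$. Let $Z_j$ be independent centered Gaussian vectors with covariances $\Gamma_j$. Put $X=\sum_jZ_j$ and $X_j=X-2Z_j$. The pairs $(X,Z_j)$ and $(X_j,-Z_j)$ have the same law. Hence, by (5),
$$4\,\mathbb E\langle G(X),Z_j\rangle=\mathbb E\langle G(X)-G(X_j),X-X_j\rangle\ge c\,\ell(\Gamma_j)^{q+1}-Ct^{q+2}.$$
The left sides add up to $4\,\mathbb E\langle G(X),X\rangle$, which is at most $Ct^2$ by Lemma 2(b). Therefore
$$\min_j\ell(\Gamma_j)^{q+1}\le C\,(t^2/r+t^{q+2})=2Ct^{q+2},$$
which is the assertion.

(ii) Put $t=\ell(\Gamma)\le1$ and $Y=\operatorname{tr}(\Gamma S(X))$. Gaussian integration by parts and (5) give
$$\mathbb EY=\mathbb E\langle G(X),X\rangle\ge ct^{q+1}-Ct^{q+2}.$$
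The quantity $Y$ is the mean of $\langle S(X)X',X'\rangle$ over an independent copy $X'$ of $X$. Lemma 2(b) thus gives $|Y|\le Ct^2(1+\|X\|)^{q-1}$. On the event $\|X\|>\delta/2$ this is at most $Ct^2\|X\|^q$, so that event contributes at most $Ct^{q+2}$ to $\mathbb E|Y|$.

Let $Y'$ equal $Y$ when $\|X\|\le\delta/2$, and $0$ otherwise. If $t_0$ is small enough, then $\mathbb EY'\ge ct^{q+1}\ge6\gamma$ for a suitable constant $\gamma$. Since $0\le Y'\le C$, we have $Y'\ge3\gamma$ with probability at least $3\gamma/C$. □

We reach $G$ by continuation from the linear mapping $H$. For $0<\theta\le1$ put
$$G^\theta(w)=Hw+\theta\,(G(w)-Hw).$$
Each pair $(G^\theta,H)$ is normalized, and has its own $S^\theta$, $\varphi^\theta$, $K^\theta$ and $\|\cdot\|_\theta$. On $E$ we have $\varphi^{\theta/2}\le\varphi^\theta\le2\varphi^{\theta/2}$. By (2) this implies
$$\|w\|_{\theta/2}\le\|w\|_\theta\le2\|w\|_{\theta/2}. \tag{6}$$

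The algorithm uses the following parameters.

- $J\ge1$ is an integer such that $S\preceq2^JH$ on $E$.
- $C_1\ge1$ is a constant, supplied by Lemma 2(b), such that $\langle S(x)w,w\rangle\le C_1\|w\|^2$ for every normalized pair and every $x\in K$.
- $\omega=n/\gamma$, and $r$ is a large integer depending only on $q$.
- $h$ is the least positive integer with $4^h\ge16C_1\omega rhn$.
- $k=rh$ and $N^2=2\omega k$. Thus $k=O(\log n)$ and $4\le N^2=O(n\log n)$.
- $\nu$ is the number of random trials in a round.

**Sampling algorithm**

1. Set $\theta=2^{-J}$ and $P=H$.
2. Double $\theta$ and set $M=P/(2C_1)$.
3. For $Q=2^h,2^{h-1},\dots,2$, perform the following round $r$ times.
   - Take a symmetric matrix $R$ with $M^{-1}/100\preceq R^2\preceq M^{-1}$. Draw $\nu$ independent points $(t_0/Q)R\xi$, with $\xi$ standard Gaussian.
   - Among $0$ and the drawn points that lie in $K^\theta$, keep a point $x$ that maximizes $\operatorname{tr}(M^{-1}S^\theta(x))$.
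   - Replace $M$ by $M+\omega S^\theta(x)$.
4. Let $P$ be the mean of $S^\theta(x)$ over the $k$ points just kept, and erase the older points. If $\theta<1$, return to step 2.

At any moment, $P$ and $M$ are given explicitly by $H$ and the Jacobians at no more than $2k$ stored points.

**Theorem 2.** *For a normalized pair, with probability at least $1-Jk(1-c)^\nu$, the sampling algorithm ends with points $x_1,\dots,x_k\in K$ such that $P=\frac1k\sum_iS(x_i)$ satisfies $P\succeq H$ and*
$$\frac{\|w\|^2}{N^2}\le|w|_P^2\le C_1\|w\|^2\qquad\forall w\in R^n. \tag{7}$$

**Proof.** We prove (7) for each $\|\cdot\|_\theta$ in turn. For $\theta=2^{-J}$ we have $2|w|_H^2\le\varphi^\theta(w)\le4|w|_H^2$ on $E$. Hence $\|w\|_\theta^2/4\le|w|_H^2\le\|w\|_\theta^2/2$, and $P=H$ satisfies (7).

Consider one pass through steps 2 to 4, and omit the index $\theta$. By (6) and the induction hypothesis, the matrix $M_0$ formed in step 2 satisfies
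$$\frac{\|w\|^2}{8C_1N^2}\le|w|_{M_0}^2\le\frac{\|w\|^2}2. \tag{8}$$
Therefore $\ell(M_0^{-1})^2\le8C_1N^2n\le4^h$.

We claim that if $\ell(M^{-1})\le Q$ before the $r$ rounds with parameter $Q$, then $\ell(M^{-1})\le Q/2$ after them. Consider a round that starts with $Q/2<\ell(M^{-1})\le Q$. The covariance $\Gamma$ of the drawn points satisfies
$$t_0/20\le\ell(\Gamma)\le t_0,\qquad\Gamma\preceq M^{-1}/Q^2.$$
By Lemma 3(ii), except with probability $(1-c)^\nu$, some drawn point $X$ has $\|X\|\le\delta/2$ and $\operatorname{tr}(M^{-1}S(X))\ge3\gamma Q^2$. We exclude these exceptional events, of which there are at most $Jk$. The point $x$ that is kept then satisfies
$$\operatorname{tr}(M^{-1}S(x))\ge2\gamma Q^2. \tag{9}$$
The factor $2$ in place of $3$ leaves room for rounding.

Let $M_+=M+\omega S(x)$. Since $\omega S(x)\preceq M_+$, we have $\operatorname{tr}(M_+^{-1}S(x))\le n/\omega=\gamma$. Subtracting this from (9) gives
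$$\gamma Q^2\le\operatorname{tr}\big((M^{-1}-M_+^{-1})S(x)\big)\le C_1\,\ell(M^{-1}-M_+^{-1})^2 .$$

If the claim failed, this would hold in all $r$ rounds. The $r$ matrices $M^{-1}-M_+^{-1}$ are positive semidefinite, and each would have $\ell\ge(\gamma/C_1)^{1/2}Q$. Their sum telescopes, so it has $\ell\le Q$. For a large enough constant $r$, this contradicts Lemma 3(i). The claim follows.

At the end of step 3 we therefore have $\ell(M^{-1})\le1$, where $M=M_0+\omega kP$ and $P$ is the new mean. By (4) and (8),
$$\|w\|^2\le|w|_M^2\le\tfrac12\|w\|^2+\omega k\,|w|_P^2.$$
This is the left inequality in (7). The right inequality and the bound $P\succeq H$ hold because the kept points lie in $K$. □

**Remark.** The theorem uses the fact that $S$ comes from a Jacobian. The matrix $I+\tau xx^t$, with $\tau$ large, is also polynomial and positive definite. Yet its values at fewer than $n$ points miss the term in $\tau$ altogether in some direction.

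## 3. A path-following algorithm.

We first solve a polynomial equation whose conditioning is arbitrary. Let $H_0$ be positive definite and put $E_0=\{y:|y|_{H_0}\le1\}$. Let $T$ be a polynomial mapping of degree at most $q$ such that
$$\tfrac12\big(T'(y)+T'(y)^t\big)\succeq H_0\quad\forall y\in E_0,\qquad |T(0)|_{H_0^{-1}}\le\eta . \tag{10}$$
Here $\eta=\min\{1/16,\ 1/(2+\sqrt\kappa)\}$, and $\kappa\ge1$ is a constant chosen below.

Since $\langle T(y),y\rangle>0$ on the boundary of $E_0$, the mapping $T$ has a zero $y^*$ in $E_0$. By (10), $|y^*|_{H_0}\le\eta$. We measure the error by
$$D(y)=\langle T(y),y-y^*\rangle .$$
Then $D(y)\ge|y-y^*|_{H_0}^2$ on $E_0$, and $D(0)\le\eta^2$.

Suppose that $y\in E_0$ and $D(y)\le\Delta$, where $0<\Delta\le\eta^2$. Write
$$\frac{T(y+w)}{\kappa\Delta}=v+Aw+G(w),\qquad H=\frac{H_0}{\kappa\Delta}, \tag{11}$$
where $v=T(y)/(\kappa\Delta)$ and $A$ is the skew-symmetric part of $T'(y)/(\kappa\Delta)$. Since $|y|_{H_0}\le2\eta$, the choice of $\eta$ gives $y+E\subset E_0$. Hence $(G,H)$ is normalized.

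The norm of Section 2 gives no control on $A$, so the iteration treats $A$ implicitly. It uses a small constant $\mu\le1/4$.

**Error reduction step**

1. Run the sampling algorithm on $(G,H)$ to obtain $P$. Set $w_0=0$.
2. For $j=0,\dots,\lceil N^2/(8\mu^2)\rceil-1$, choose $\alpha_j\in[\bar\alpha_j/2,\bar\alpha_j]$, where
$$\bar\alpha_j=\frac{\mu}{N\,(N+|G(w_j)|_{P^{-1}})},$$
and solve
$$(P+\alpha_jA)\,w_{j+1}=Pw_j-\alpha_j\,(v+G(w_j)).$$
3. Return $y+\bar w$, where $\bar w=\sum_j\alpha_jw_j/\sum_j\alpha_j$.

**Lemma 4.** *The constants $\kappa$ and $\mu$ can be chosen, depending only on $q$, so that whenever $P$ satisfies (7) we have $y+\bar w\in E_0$ and $D(y+\bar w)\le\Delta/4$.*

**Proof.** Put $u=y^*-y$, which lies in $E$. Since $v+Au+G(u)=0$ and $A$ is skew-symmetric,
$$d(w):=\langle G(w)-G(u),w-u\rangle=\frac{D(y+w)}{\kappa\Delta}.$$
In particular $\langle G(u),u\rangle=d(0)\le1/\kappa$. By Lemma 2(d), taking $\kappa$ large makes $\|u\|$ smaller than any prescribed constant. We may thus assume
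$$\|u\|\le\delta/2,\qquad\|G(u)\|_*\le1,\qquad|u|_P\le1/4 .$$

For $w\in E$, Lemma 2(b) gives
$$\langle G(w),w\rangle\le d(w)+\langle G(w),u\rangle+\langle G(u),w\rangle\le d(w)+C\|u\|\big(\|G(w)\|_*+\|w\|\big).$$
Insert this in Lemma 2(e). For $\kappa$ large the last term is absorbed, and we obtain
$$\|G(w)\|_*\le C(1+d(w))\qquad\forall w\in E. \tag{12}$$
We now fix $\kappa$.

Let $e_j=w_j-u$ and $g_j=G(w_j)-G(u)$. Then $(P+\alpha_jA)e_{j+1}=Pe_j-\alpha_jg_j$. Taking the inner product with $e_{j+1}$ shows that
$$|e_{j+1}|_P\le|e_j-\alpha_jP^{-1}g_j|_P .$$
By (7) we have $|\cdot|_{P^{-1}}\le N\|\cdot\|_*$, so that $\alpha_j|g_j|_{P^{-1}}\le\mu/N$. Consequently
$$|e_{j+1}|_P^2\le|e_j|_P^2-2\alpha_jd(w_j)+\frac{\mu^2}{N^2}. \tag{13}$$

The terms $\mu^2/N^2$ add up to at most $1/4$, and $d\ge0$ on $E$. By induction, $|e_j|_P^2\le5/16$ and
$$|w_j|_H\le|w_j|_P\le\sqrt{5/16}+1/4<0.9 .$$
So all iterates lie in $E$, and $y+\bar w\in E_0$. Summing (13) also gives $\sum_j\alpha_jd(w_j)\le1$.

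By (12), $\alpha_j(1+d(w_j))\ge c\mu/N^2$. Hence $\sum_j\alpha_j\ge c/\mu-1$. For small $\mu$, the mean of the $d(w_j)$ with weights $\alpha_j$ is therefore at most $C\mu$. Lemma 2(d) and the triangle inequality yield
$$\|\bar w-u\|\le\rho+C\rho^{-q}\mu\qquad(0<\rho\le\delta/2).$$
Choose first $\rho$ and then $\mu$ small enough. Lemma 2(b) then gives $d(\bar w)\le C\|\bar w-u\|^2\le1/(4\kappa)$. □

Starting from $y=0$ and $\Delta=\eta^2$, we repeat this step and halve $\Delta$ each time. This solves $T(y)=0$ at a linear rate that does not depend on $T$.

To handle the constraints, we linearize the barrier but not the cost mapping. This device is due to Tran-Dinh, Sun and Lu [18], whose method requires a solver for the resulting nonlinear subproblem. Lemma 4 supplies one. Put
$$s_i(z)=b_i-\langle a_i,z\rangle,\qquad\beta(z)=-\sum_i\log s_i(z).$$
Let $|\cdot|_z$ be the norm defined by $\nabla^2\beta(z)$, and let $|\cdot|_z^*$ be its dual. The ball of radius $1$ about $z$ in the norm $|\cdot|_z$ lies in $\Phi$. Moreover,
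$$|f|_z^*=\min\Big\{|\zeta|_2:\ f=\sum_i\zeta_i\,a_i/s_i(z)\Big\}, \tag{14}$$
so that $|\nabla\beta(z)|_z^*\le\sqrt m$.

Let $\hat F$ be a constant mapping or a positive multiple of $F$, and define the residual
$$\psi(z)=|\hat F(z)+\nabla\beta(z)|_z^* .$$
If $\psi(z)\le\eta/2$, then (10) holds for
$$T(y)=\hat F(z+y)+\nabla\beta(z)+\nabla^2\beta(z)\,y,\qquad H_0=\nabla^2\beta(z). \tag{15}$$
To *correct* $z$ means to run $O(L)$ error reduction steps on (15) and then replace $z$ by $z+y$.

**Path-following algorithm**

1. Set $z=x^0$, and let $\hat F$ be the constant mapping $-\nabla\beta(x^0)$.
2. Repeat $O(\sqrt m\,L)$ times: multiply $\hat F$ by $1-\eta/(4\sqrt m)$ and correct $z$.
3. Replace $\hat F$ by $\sigma F$, where $\sigma=2^{-O(L)}$, and correct $z$.
4. While $\sigma<2^{L+1}m$: multiply $\sigma$ by $1+\eta/(4\sqrt m)$, set $\hat F=\sigma F$ and correct $z$.
5. Return $z$.

**Proof of Theorem 1.** Suppose that $\psi(z)\le1/2$. By (14) there is a vector $\zeta$ with $|\zeta|_2\le1/2$ and $\hat F(z)=-\sum_i(1-\zeta_i)a_i/s_i(z)$. For every $x\in\Phi$ it follows that
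$$\langle\hat F(z),z-x\rangle=\sum_i(1-\zeta_i)\Big(1-\frac{s_i(x)}{s_i(z)}\Big)\le2m. \tag{16}$$
Every $\hat F$ used by the algorithm is bounded on $\Phi$ by $2^{O(L)}$, and $s_i(x^0)\ge2^{-L}$. Taking $x=x^0$ in the identity in (16) therefore gives
$$s_i(z)\ge2^{-O(L)}\qquad(i=1,\dots,m). \tag{17}$$

We show that $\psi\le\eta/2$ before each correction and $\psi\le\eta/8$ after it. Initially $\psi=0$.

Consider a correction. Let $y^*$ be the zero of (15), and put $z^+=z+y^*$ and $\pi_i=\langle a_i,y^*\rangle/s_i(z)$. Then $|\pi|_2\le\eta$, and direct calculation gives
$$\hat F(z^+)+\nabla\beta(z^+)=\sum_i\pi_i^2\,\frac{a_i}{s_i(z^+)} .$$
By (14), $\psi(z^+)\le\eta^2\le\eta/16$. By (17), $\psi$ is Lipschitz with constant $2^{O(L)}$ on the set $\{z+y:|y|_z\le1/2\}$. Hence $O(L)$ error reduction steps bring $\psi$ below $\eta/8$.

After a multiplication in step 2 or step 4, the residual is at most
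$$\frac\eta8+\frac{\eta}{4\sqrt m}\Big(\sqrt m+\frac\eta8\Big)\le\frac\eta2 .$$
For step 3, note that $|f|_z^*\le|f|_2\operatorname{diam}\Phi$. With suitable constants in steps 2 and 3, the old and the new value of $\hat F(z)$ both have dual norm at most $\eta/8$. The residual after the replacement is then at most $3\eta/8$.

At termination, (16) gives $g(z)\le2m/\sigma\le2^{-L}$.

There are $O(\sqrt m\,L^2)$ error reduction steps, and $J=O(L)$ suffices in each of them. Taking $\nu=O(L)$ makes the total probability of failure at most $2^{-L}$. The number of linear systems to be solved is at most $C(mnL)^{c'}$, with $c'$ an absolute constant. Apart from the $2k$ sample points, the algorithm holds a bounded number of vectors, since $\bar w$ can be accumulated as a running sum.

The appendix shows that $O(L)$ bits per coordinate suffice. It also shows that each linear system can be solved in polynomial time with $O(nL)$ additional bits. The total memory is thus $O(knL)=O(nL\log n)$. □

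## 4. An application to network equilibrium.

Theorem 1 needs no strong monotonicity. It therefore applies to the primal-dual formulation used in [12], and also to nonlinear constraints.

**Corollary.** *Let $\Omega\subset R^n$ be a box with integral vertices and nonempty interior. Let $F$ be monotone on $\Omega$, and let $p_1,\dots,p_s$ be convex on $\Omega$. Assume that all of them are polynomials of degree at most $q$ with integral coefficients, available through exact evaluation. Assume that $n$, $s$, the coefficients and the coordinates of the vertices are at most $2^L$ in absolute value. Finally, assume that*
$$\Phi'=\{y\in\Omega:\ p_i(y)\le0,\ i=1,\dots,s\}$$
*is nonempty. Then, with probability at least $1-2^{-L}$, one can find in polynomial time and with $O((n+s)L\log(n+s))$ bits a point $x\in\Omega$ such that*
$$\sum_i\max\{0,p_i(x)\}\le2^{-L},\qquad\langle F(x),x-y\rangle\le2^{-L}\quad\forall y\in\Phi'.$$

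**Proof.** Choose an integer $\Lambda=2^{O(L)}$ that is at least $1+2^L\max_{x,y\in\Omega}|\langle F(x),x-y\rangle|$. The mapping
$$(x,\lambda)\mapsto\Big(F(x)+\sum_i\lambda_i\nabla p_i(x),\ -p(x)\Big)$$
has degree at most $q$ and is monotone on $\Omega\times[0,\Lambda]^s$. Apply Theorem 1 from the centre of this box, with $O(L)$ in place of $L$. We obtain a point $(x,\lambda)$ whose gap is at most $2^{-L}$.

For $y\in\Phi'$, convexity gives $\langle\nabla p_i(x),x-y\rangle\ge p_i(x)$. Test the gap against $(y,\lambda')$, where $\lambda_i'=\Lambda$ if $p_i(x)>0$ and $\lambda_i'=0$ otherwise. This yields
$$\langle F(x),x-y\rangle+\Lambda\sum_i\max\{0,p_i(x)\}\le2^{-L},$$
and both assertions follow. □

Now take a network with $n_A$ arcs, $n_V$ nodes and incidence matrix $B$. Let there be $n_C$ commodities. Commodity $j$ has an integral supply vector $b^j$, total supply $d_j\ge1$, and flow $x^j\in[0,d_j]^{n_A}$. These bounds exclude no cycle-free flow.

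Let the arc costs be given by a mapping $f$ of the total flow $\sum_jx^j$. Assume that $f$ is a polynomial of degree at most $q$ with integral coefficients, and that it is monotone on the nonnegative orthant. The cost of an arc may depend on the flows on all arcs, and the Jacobian of $f$ need not be symmetric. The mapping that assigns the cost vector $f(\sum_jx^j)$ to every commodity is then monotone.

Write each conservation equation in $Bx^j=b^j$ as two inequalities. Put $n'=n_C(n_A+n_V)$, and let $2^L$ bound $n'$ and all the data. The corollary produces flows whose gap and total conservation error are both at most $2^{-L}$. It takes polynomial time and $O(n'L\log n')$ bits.

**Remark.** The method of [12] stores a fixed number of vectors of length $n'$, so the additional memory is a logarithmic factor. The relative scale of the costs and the conservation equations now affects the complexity only through the length of the data.

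## Conclusion.

For monotone polynomial mappings of fixed degree, polynomial running time does not require the quadratic memory of the ellipsoid method. The algorithm has the following properties:

1. it stores $O(\log n)$ vectors, with $O(L)$ bits per coordinate;
2. its running time involves no condition number, and its exponent does not depend on the degree;
3. it assumes only monotonicity on the feasible polytope;
4. it uses only values of the mapping.

The sampling algorithm has a known relative. If $G$ is the gradient of $\sum_i\langle a_i,x\rangle^p$ with $p$ even, a sum of Jacobians is a reweighting of the vectors $a_i$. The rounding ellipsoid is then closely related to the one given by Lewis weights [9], which can be estimated by Gaussian sampling [3]. The functional $\ell$ is likewise standard in the geometry of normed spaces [6]. Theorem 2 requires neither a decomposition into linear forms nor a potential.

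The result is a complexity bound, and we report no numerical tests. The exponent $c_0$ is large because matrix entries are recomputed constantly. We have not estimated how $C_q$ grows with $q$. In the network application, flows are still stored by commodity. We do not know whether the factor $\log n$ can be removed, or whether the same bounds hold for a deterministic algorithm.

## APPENDIX

### FINITE PRECISION AND LINEAR SYSTEMS

**Sizes.** By (17) and the boundedness of $\Phi$, the eigenvalues of $H_0$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Since $\Delta\ge2^{-O(L)}$, the same holds for $H$, for $S^\theta(x)$ with $x\in E$, and for every $P$ and $M$. In particular $J=O(L)$.

All the norms that we use are within a factor $2^{O(L)}$ of the Euclidean norm. The coefficients in (11), the numbers $1/\alpha_j$ and the inverses of the matrices $P+\alpha_jA$ are also bounded by $2^{O(L)}$.

None of these bounds depends on the working precision. We may therefore store all vectors and variable scalars as multiples of $2^{-L'}$, where $L'=O(L)$ has a large enough constant. A rounding error then changes each quantity in the proofs by at most $2^{O(L)-L'}$. We call such a change negligible. The fixed constants of the algorithms are chosen rational. If a sampling failure makes a number overflow or a slack nonpositive, the run is stopped.

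**Rounding in the path-following algorithm.** We compute the entries of $\nabla\beta(z)$ and $\nabla^2\beta(z)$ term by term, with a fixed rounding rule. We add a negligible multiple of the identity to the rounded Hessian, so that the resulting matrix $H_0$ satisfies $H_0\succeq\nabla^2\beta(z)$. The mapping $T$ in (15) is defined with these rounded data.

Condition (10) then holds exactly, because $\psi(z)\le\eta/2$ and $z+E_0\subset\Phi$. The bound $\psi(z^+)\le\eta/16$ changes negligibly. Rounding $\nabla\beta(x^0)$ and the path parameters also has a negligible effect.

**Rounding in the error reduction step.** Rounding $w_{j+1}$ adds a negligible term to (13). The bounds $|w_j|_H<0.9$ and $\sum_j\alpha_jd(w_j)\le1$ remain valid. After $y+\bar w$ is rounded, its error is still at most $\Delta/2$, which is all that is used.

**Rounding in the sampling algorithm.** Let the spectrum of $M$ lie in $[4^{-J'},4^{J'}]$, where $J'=O(L)$. We take
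$$R=\frac14\sum_{j=-J'}^{J'}2^j\,(M+4^jI)^{-1}.$$
For an eigenvalue $\tau^2$ of $M$, with $\tau>0$, the sum $\sum_j(\tau/2^j+2^j/\tau)^{-1}$ lies between $2/5$ and $4$. Hence $M^{-1}/100\preceq R^2\preceq M^{-1}$. Applying $R$ to a vector takes $O(L)$ linear systems, and computing $\operatorname{tr}(M^{-1}S^\theta(x))$ takes $n$.

Gaussian coordinates are generated from $O(L)$ random bits each, by the Box–Muller formula. The computed point can be coupled with an exact Gaussian point so that their difference is negligible, outside an event of negligible probability.

If the exact point has norm at most $\delta/2$, the computed point lies in $K^\theta$ by Lemma 2(a). Membership in $K^\theta$ is tested exactly. The errors in the traces are covered by the difference between $3\gamma Q^2$ and the right side of (9).

**Matrix entries.** A column $\partial_iF(x)$ of the Jacobian is a fixed rational combination of the values of $F$ at the $q+1$ points obtained by adding $0,1,\dots,q$ to the $i$-th coordinate of $x$. Every entry of $H$, $P$, $M$ and $A$ can therefore be recomputed exactly from the stored data. This takes polynomial time and $O(nL)$ bits of workspace. In each linear system, the entries have numerators and a common denominator of $O(L)$ bits.

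**Linear systems.** It remains to solve a nonsingular integral system of order $n$ whose $O(L)$-bit entries are available on demand. Liu, Nguyen and Yang [10] give a fast linear-space solver. The following classical method is enough here.

By Cramer's rule, each coordinate of the solution is a quotient of two determinants. By Hadamard's inequality, each determinant has $O(nL)$ bits.

Let $U$ be one of the two matrices and let $p>n$ be a prime. The traces of $U,U^2,\dots,U^n$ modulo $p$ are found by applying $U$ repeatedly to one unit vector at a time. Newton's identities then give $\det U$ modulo $p$. This computation uses $O(n\log p)$ bits.

The first $O(nL)$ primes above $n$ determine $\det U$, and each of them has $O(\log(nL))=O(L)$ bits. Incremental Chinese remaindering holds only a bounded number of integers of $O(nL)$ bits. One long division gives the coordinate to precision $2^{-L'}$, after which the workspace is reused for the next coordinate.

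The whole system is thus solved with $O(nL)$ bits. The time is polynomial, with an exponent that does not depend on $q$. □
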